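# The least primal change that makes the direct extension of ADMM convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of the alternating direction method of multipliers (ADMM) to three blocks can diverge. He repaired it by correcting the second block with the step of the third. We determine how much smaller such a repair can be. For constraints $Ax+y_1+\dots+y_n=b$, we consider all methods that add to the primal output of each ADMM sweep a vector whose norm is at most $c$ times that of the primal step. This vector may be chosen in any way, even with knowledge of the solution. The penalty is fixed, the multiplier moves along the constraint residual, and the primal and dual step sizes lie in prescribed intervals $[\delta,1]$ and $[\delta,1/\delta]$.

For three blocks, the least $c$ that permits convergence on all solvable convex problems is $1$ if only the second block is changed, so He's change is optimal. It is $1/\sqrt2$ if only the third block is changed, and $1/\sqrt5$ if both are. For $n+1$ blocks it is $(1-1/\Lambda_n)^{1/2}$, where $-\Lambda_n$ is the minimum of the Dirichlet kernel $\sin((2n+1)\varphi)/\sin\varphi$. This value tends to $1$, the size of Gaussian back substitution. Below each threshold, one linear feasibility problem makes all these methods diverge geometrically. At the threshold, a fixed linear change with suitable constant step sizes converges at the rate $O(1/t)$.

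**Keywords:** Alternating direction method, separable convex programming, Gaussian back substitution, lower bound, contraction method

## 1 Introduction

Consider the separable convex problem

$$\min\Big\{\theta_0(x)+\sum_{j=1}^n\theta_j(y_j)\ \Big|\ Ax+\sum_{j=1}^n y_j=b,\ x\in\mathcal X,\ y_j\in\mathcal Y_j\Big\},\tag{1.1}$$

where the $\theta_j$ are closed proper convex functions, $b\in\mathbb R^m$, and the sets are closed and convex. Write $y=(y_1,\dots,y_n)$ and fix a penalty $\beta>0$. From $v^k=(y^k,\lambda^k)$, one sweep of ADMM computes, for $j=1,\dots,n$ in turn,

$$\begin{aligned}
\bar x^k&\in\operatorname*{Argmin}_{x\in\mathcal X}\Big\{\theta_0(x)+\tfrac\beta2\big\|Ax+\textstyle\sum_l y_l^k-b-\lambda^k/\beta\big\|^2\Big\},\\
\bar y_j^k&=\operatorname*{argmin}_{y_j\in\mathcal Y_j}\Big\{\theta_j(y_j)+\tfrac\beta2\big\|A\bar x^k+\textstyle\sum_{l<j}\bar y_l^k+y_j+\sum_{l>j}y_l^k-b-\lambda^k/\beta\big\|^2\Big\}.
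\end{aligned}\tag{1.2}$$

Its primal step and its residual are

$$d^k=y^k-\bar y^k,\qquad r^k=A\bar x^k+\sum_j\bar y^k_j-b .$$

The direct method sets $y^{k+1}=\bar y^k$ and $\lambda^{k+1}=\lambda^k-\beta r^k$. For $n=1$ this is the classical convergent ADMM. For $n=2$, Chen, He, Ye and Yuan [1] showed that it can diverge. Xu and Wang [13] found nonconvergent periodic orbits when the last block is a slack variable, and showed that no problem-independent interval of small dual steps restores convergence in that class.

For $n=2$, He [3] proposed the "little changed" ADMM, which differs from the direct method only in the update

$$y_1^{k+1}=\bar y_1^k+d_2^k .\tag{1.3}$$

He proved an ergodic $O(1/t)$ rate for it. For a damped version he also proved convergence of the iterates and a non-ergodic rate. The update (1.3) is the three-block case of the Gaussian back substitution of He, Tao and Yuan [4]. Other corrections appear in [7], and [8] gives a general construction. These works supply sufficient conditions for convergence. Lower bounds such as those of Ryu [12] and Malitsky and Tam [10] concern the memory of splitting schemes with fixed coefficients. We know of no earlier result that determines how large a correction must be.

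To pose this question, consider all updates

$$y^{k+1}=y^k+\alpha_k(\bar y^k+e^k-y^k),\qquad \lambda^{k+1}=\lambda^k-\gamma_k\beta r^k,\tag{1.4}$$

with step sizes

$$\delta\le\alpha_k\le1,\qquad \delta\le\gamma_k\le1/\delta .\tag{1.5}$$

The number $\delta\in(0,1]$ may be arbitrarily small, but it must not depend on the problem. (Problem-dependent small dual steps are a different remedy; see [9].) We call $e^k$ the *change*. It has *size at most $c$* and is *supported on* $J\subseteq\{1,\dots,n\}$ if, for all $k$,

$$\|e^k\|\le c\|d^k\|,\qquad e_j^k=0\quad(j\notin J).\tag{1.6}$$

Nothing else is assumed. The choice of $(e^k,\alpha_k,\gamma_k)$ may be nonlinear or random, and it may use the whole history, the problem data and the solution set. Gaussian back substitution has $e^k=(d_2^k,\dots,d_n^k,0)$, which has size $1$.

For $n\ge2$ put

$$\Lambda_n=-\min_{0<\varphi<\pi}\frac{\sin((2n+1)\varphi)}{\sin\varphi},\qquad c_n=\sqrt{1-\frac1{\Lambda_n}}.$$

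We prove that some method (1.4)–(1.6) converges on every problem satisfying the standing assumptions of Section 2 **if and only if $c\ge c_*$**, where $c_*$ is given in Table 1.

**Table 1.** The least size of a convergent change.

| Case | Blocks | Changed variables | $c_*$ |
|---|---|---|---|
| (a) | $3$ | $y_1$ only | $1$ |
| (b) | $3$ | $y_2$ only | $1/\sqrt2$ |
| (c) | $n+1\ge3$ | $y_1,\dots,y_n$ | $c_n$ |

Here $c_2=1/\sqrt5$, $c_3\approx0.622$, and $n(1-c_n)\to1.15\ldots$.

Case (a) says that no rule acting on the same variable can improve on the size of (1.3). Case (c) says that Gaussian back substitution has asymptotically the least possible size. For three blocks, however, the size can be reduced by the factor $\sqrt5$ by changing both variables. An optimal method is

$$\begin{aligned}
y_1^{k+1}&=\bar y_1^k+\tfrac15(d_1^k+2d_2^k),\\
y_2^{k+1}&=\bar y_2^k+\tfrac15(d_2^k-2d_1^k),\\
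\lambda^{k+1}&=\lambda^k-\gamma\beta r^k,\qquad 0<\gamma<\tfrac23 .
\end{aligned}\tag{1.7}$$

For general $n$ we attain $c_n$ with $\gamma_k=1$ and a damped primal step.

The main work is the lower bound, where an eigenvalue computation does not suffice because $e^k$ is arbitrary. We construct a problem on which a kind of angular momentum grows under every admissible change. Proving instability by an increasing function is Chetaev's classical idea [2], and we treat (1.6) with a multiplier, as in the S-procedure of control theory. The upper bound combines the framework of He and Yuan [5, 6, 8] with the Kalman–Yakubovich–Popov lemma [11].

The paper is organized as follows. Section 2 gives the variational inequality formulation and identifies the constants. Section 3 proves divergence for $c<c_*$. Section 4 recalls the contraction argument for linear changes, and Section 5 constructs changes of size $c_*$. Section 6 concludes, and the Appendix evaluates $c_n$.

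## 2 The variational inequality and the critical constants

Let $u=(x,y)$, $w=(x,y,\lambda)$, $v=(y,\lambda)$ and $\mathcal W=\mathcal X\times\prod_j\mathcal Y_j\times\mathbb R^m$. Let $\theta(u)$ be the objective of (1.1), and put

$$F(w)=\Big(-A^T\lambda,\ -\lambda,\dots,-\lambda,\ Ax+\sum_jy_j-b\Big).$$

The saddle points of (1.1) are the solutions of

$$w^*\in\mathcal W,\qquad\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0\quad\forall w\in\mathcal W.\tag{2.1}$$

Our standing assumptions are that (2.1) has a solution and that the $x$-subproblem in (1.2) is solvable for every $v^k$. We denote by $\mathcal V^*$ the set of $v$-parts of solutions. Convergence means that $v^k$ tends to a point of $\mathcal V^*$ from every start. Note that

$$(w-w')^T(F(w)-F(w'))=0\quad\text{for all }w,w'.\tag{2.2}$$

Let $P$ be the $n\times n$ matrix with ones on and below the diagonal and zeros above it. Then

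$$P+P^T=I+\mathbf 1\mathbf 1^T\succ0.\tag{2.3}$$

Matrices of order $n$ or $n+1$ act blockwise on vectors with blocks in $\mathbb R^m$. Define

$$\tilde\lambda^k=\lambda^k-\beta\Big(r^k+\sum_jd_j^k\Big),\qquad \bar u^k=(\bar x^k,\bar y^k),\qquad \tilde w^k=(\bar u^k,\tilde\lambda^k).$$

**Lemma 2.1** *For all $w\in\mathcal W$,*

$$\theta(u)-\theta(\bar u^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge\beta(y-\bar y^k)^TPd^k+(\lambda-\tilde\lambda^k)^Tr^k.\tag{2.4}$$

*In particular, $d^k=0$ and $r^k=0$ imply $v^k\in\mathcal V^*$.*

**Proof.** We have $\tilde\lambda^k=\lambda^k-\beta(A\bar x^k+\sum_jy_j^k-b)$. Hence the optimality conditions of (1.2) read

$$\theta_0(x)-\theta_0(\bar x^k)-(x-\bar x^k)^TA^T\tilde\lambda^k\ge0,$$

$$\theta_j(y_j)-\theta_j(\bar y_j^k)-(y_j-\bar y_j^k)^T\Big(\tilde\lambda^k+\beta\sum_{l\le j}d_l^k\Big)\ge0 .$$

Sum them and add $(\lambda-\tilde\lambda^k)^Tr^k$ to both sides to obtain (2.4). If $d^k=0$ and $r^k=0$, then $\tilde v^k=v^k$ and (2.4) becomes (2.1). □

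The thresholds measure the asymmetry of $P$, which is best tested on complex vectors. We write $\mathrm i$ for the imaginary unit and $\dagger$ for conjugate transposition, also of scalars. For $g\in\mathbb C^n$, let $g_J$ be the subvector indexed by $J$.

**Lemma 2.2** *For $n\ge2$ we have $0<c_n<1$ and*

$$\max_{a\in\mathbb C^n\setminus\{0\}}\frac{|\operatorname{Im}((Pa)^\dagger a)|}{\|a\|\,\|Pa\|}=c_n .\tag{2.5}$$

The proof is in the Appendix. Conjugating $a$ reverses the sign of the imaginary part, so the absolute value in (2.5) may be omitted.

**Lemma 2.3** *In each case of Table 1 and for each $c\in(0,c_*)$, there is $a\in\mathbb C^n$ such that $g=Pa$ satisfies*

$$g_J\ne0,\qquad\operatorname{Im}(g^\dagger a)>c\,\|a\|\,\|g_J\|.\tag{2.6}$$

**Proof.** Case (c) follows from Lemma 2.2. For $n=2$ we have $g=(a_1,a_1+a_2)$ and $\operatorname{Im}(g^\dagger a)=\operatorname{Im}(a_1^\dagger a_2)$. Let $\rho>0$. Take $a=(\rho,\mathrm i)$ in case (a) and $a=(1,-1+\mathrm i\rho)$ in case (b). The quotient $\operatorname{Im}(g^\dagger a)/(\|a\|\|g_J\|)$ then equals $(1+\rho^2)^{-1/2}$ and $(2+\rho^2)^{-1/2}$, respectively. Now take $\rho$ small. □

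## 3 Expansion property of methods with a smaller change

In this section we fix $c\in(0,1)$, $\delta$, $J$ and a vector $a$ satisfying (2.6). Put $g=Pa$, $g_0=0$ and $\kappa=g^\dagger a$. Thus $a_j=g_j-g_{j-1}$.

Identify $\mathbb R^4$ with $\mathbb C^2$. For $\varepsilon\in(0,1]$, consider the feasibility problem

$$x+\sum_{j=1}^ny_j=0,\qquad x\in\mathcal X=\mathbb C\times\{0\},\qquad y_j\in\mathcal Y_j=\{(\xi,\varepsilon g_j^\dagger\xi):\xi\in\mathbb C\}.\tag{3.1}$$

This is (1.1) with $m=4$, $A=I$, $b=0$ and $\theta\equiv0$. It satisfies the standing assumptions.

### 3.1 Properties of one iteration

A change may move $y_j$ out of $\mathcal Y_j$, so we need coordinates on the whole space. Write

$$y_j=\big(\xi_j,\ \varepsilon(g_j^\dagger\xi_j+\zeta_j)\big),\qquad e_j=\varepsilon(f_j,h_j),\qquad\sigma=g^\dagger\xi,$$

with $\xi,\zeta,f,h\in\mathbb C^n$. Let $\mu$ be the second coordinate of $\lambda/\beta$. The vector

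$$s=(\mu,\sigma,\zeta)\in\mathbb C^{n+2}$$

is a linear function of $v$. We drop the index $k$ and mark the next iterate by $+$. The constants in $O(\cdot)$ do not depend on $\varepsilon$, on $v$, on $e$, or on the step sizes in (1.5).

**Lemma 3.1** *For problem (3.1), one iteration (1.2), (1.4) with an arbitrary change $e$ satisfies*

$$\begin{aligned}
\mu^+&=\mu-\varepsilon\gamma\sigma+O(\varepsilon^2\|s\|),\\
\sigma^+&=\sigma+\varepsilon\alpha(\kappa\mu+g^\dagger f)+O(\varepsilon^2\|s\|),\\
\zeta^+&=(1-\alpha)\zeta+\alpha h+O(\varepsilon\|f\|),\\
\varepsilon^{-2}\|d\|^2&=\|a\|^2|\mu|^2+\|\zeta\|^2+O(\varepsilon\|s\|^2).
\end{aligned}\tag{3.2}$$

**Proof.** For $j=0,\dots,n$ let

$$p_j=\lambda/\beta-\bar x-\sum_{l\le j}\bar y_l-\sum_{l>j}y_l .$$

Each subproblem is an orthogonal projection, so $p_0\perp\mathcal X$ and $p_j\perp\mathcal Y_j$ for $j\ge1$. Hence $p_j=\pi_j(-\varepsilon g_j,1)$ for some $\pi_j\in\mathbb C$. The second coordinate of $\bar x$ vanishes, and therefore

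$$\pi_0=\mu-\varepsilon\Big(\sigma+\sum_j\zeta_j\Big).$$

Write $d_j=\varepsilon(\phi_j,\psi_j)$. The relation $d_j=p_j-p_{j-1}$ and the condition $y_j-d_j\in\mathcal Y_j$ give

$$\phi_j=g_{j-1}\pi_{j-1}-g_j\pi_j,\qquad\varepsilon\psi_j=\pi_j-\pi_{j-1},\qquad\psi_j=\zeta_j+\varepsilon g_j^\dagger\phi_j.\tag{3.3}$$

Eliminating $\phi_j$ and $\psi_j$, we get

$$(1+\varepsilon^2|g_j|^2)\pi_j=(1+\varepsilon^2g_j^\dagger g_{j-1})\pi_{j-1}+\varepsilon\zeta_j .$$

By induction, $\pi_j=\mu+O(\varepsilon\|s\|)$. Then (3.3) yields

$$\phi=-a\mu+O(\varepsilon\|s\|),\qquad\psi=\zeta+O(\varepsilon\|s\|),\tag{3.4}$$

which proves the last line of (3.2).

The first coordinate of $\bar y_j\in\mathcal Y_j$ is $\xi_j-\varepsilon\phi_j$. So the second coordinate of $r$ is $\varepsilon\sigma-\varepsilon^2g^\dagger\phi$, and this gives the first line.

Finally, $y^+=y-\alpha(d-e)$. Its first coordinates are $\xi^+=\xi-\varepsilon\alpha(\phi-f)$. Multiplying by $g^\dagger$ and using (3.4) gives the second line. Its second coordinates, together with the last equation of (3.3), give

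$$\zeta_j^+=\zeta_j-\alpha(\psi_j-h_j)+\varepsilon\alpha g_j^\dagger(\phi_j-f_j)=(1-\alpha)\zeta_j+\alpha h_j-\varepsilon\alpha g_j^\dagger f_j,$$

which is the third line. □

To leading order, $(\mu,\sigma)$ is a planar oscillator with complex stiffness $\kappa$. The imaginary part of $\kappa$ feeds its angular momentum $\operatorname{Im}(\mu^\dagger\sigma)$, and (2.6) suggests that the change is too weak to cancel this. There are two complications. The error terms must be controlled when $\mu$ is small. Also, a method could inflate $\zeta$, and hence $\|d\|$, in order to be allowed a larger change later. The function in the next subsection has one extra term for each.

### 3.2 Correction and the expansive property

Let $\tau=\|g_J\|/(2c\|a\|)>0$. For $\nu\ge0$, put $\ell(z)=\operatorname{Im}z-\nu\operatorname{Re}z$ and consider the real quadratic form

$$q(X,Y)=\big(\ell(\kappa)-\tau c^2\|a\|^2\big)X^2-(1+\nu)\|g_J\|XY+\tau Y^2 .$$

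At $\nu=0$ it equals

$$\big(\operatorname{Im}\kappa-c\|a\|\|g_J\|\big)X^2+\tau\big(Y-c\|a\|X\big)^2,$$

which is positive definite by (2.6). Fix $\nu\in(0,1]$ so small that $q$ is still positive definite, and define

$$\Phi(s)=\ell(\mu^\dagger\sigma)-\varepsilon c\tau\|\zeta\|^2 .\tag{3.5}$$

Since $|\ell(z)|\le(1+\nu)|z|$, we have $\Phi(s)\le2|\mu||\sigma|\le\|s\|^2$.

**Lemma 3.2** *There is $\eta>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$\Phi(s^+)-\Phi(s)\ge\varepsilon\eta\|s\|^2+\frac{\tau\alpha}{\varepsilon}\big(c^2\|d\|^2-\|e\|^2\big)\tag{3.6}$$

*for every $v$, every $e$ supported on $J$, and all step sizes in (1.5).*

**Proof.** Let $Q=\|s\|^2+\|f\|^2+\|h\|^2$. By Lemma 3.1,

$$(\mu^+)^\dagger\sigma^+-\mu^\dagger\sigma=\varepsilon\big(\alpha\kappa|\mu|^2+\alpha\mu^\dagger g^\dagger f-\gamma|\sigma|^2\big)+O(\varepsilon^2Q).$$

Since $f$ is supported on $J$, we have $|g^\dagger f|\le\|g_J\|\|f\|$. Therefore

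$$\frac{\ell((\mu^+)^\dagger\sigma^+)-\ell(\mu^\dagger\sigma)}\varepsilon\ge\alpha\ell(\kappa)|\mu|^2-\alpha(1+\nu)\|g_J\||\mu|\|f\|+\gamma\nu|\sigma|^2-O(\varepsilon Q).\tag{3.7}$$

Because $\alpha\in[0,1]$, convexity of the squared norm gives

$$\|\zeta^+\|^2-\|\zeta\|^2\le\alpha\big(\|h\|^2-\|\zeta\|^2\big)+O(\varepsilon Q).\tag{3.8}$$

Moreover,

$$\varepsilon^{-2}\big(\|e\|^2-c^2\|d\|^2\big)=\|f\|^2+\|h\|^2-c^2\|a\|^2|\mu|^2-c^2\|\zeta\|^2+O(\varepsilon Q).\tag{3.9}$$

Combine (3.7), (3.8) and (3.9) with weights $1$, $-c\tau$ and $\tau\alpha$. This gives

$$\begin{aligned}
&\frac{\Phi(s^+)-\Phi(s)}{\varepsilon}+\frac{\tau\alpha}{\varepsilon^2}\big(\|e\|^2-c^2\|d\|^2\big)\\
&\qquad\ge\alpha\,q(|\mu|,\|f\|)+\gamma\nu|\sigma|^2+\alpha\tau(1-c)\big(\|h\|^2+c\|\zeta\|^2\big)-O(\varepsilon Q).
\end{aligned}$$

The form $q$ is positive definite, $0<c<1$, and $\alpha,\gamma\ge\delta$. Hence the explicit terms on the right sum to at least $2\eta Q$, for some $\eta>0$ independent of $\varepsilon$. For small $\varepsilon$ the error term is at most $\eta Q$, and (3.6) follows. □

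The resulting theorem needs the size bound only on average. It therefore also covers methods that save their allowance for occasional large changes.

**Theorem 3.1** *Take any case of Table 1, and let $0\le c<c_*$, $\delta\in(0,1]$ and $\beta>0$. There are a problem of the form (3.1), a number $\varrho>1$ and a nonempty open cone of starting points with the following property.*

*Let $\{v^k\}$ start in this cone and satisfy (1.2), (1.4) and (1.5). Suppose that the changes are supported on $J$ and that*

$$\sum_{l=0}^k\alpha_l\|e^l\|^2\le c^2\sum_{l=0}^k\alpha_l\|d^l\|^2\qquad\text{for all }k.\tag{3.10}$$

*Then, with a constant $C>0$ depending only on the problem, the fixed parameters and $v^0$,*

$$\operatorname{dist}(v^k,\mathcal V^*)\ge C\varrho^k,\qquad\|d^k\|+\|r^k\|\ge C\varrho^k\qquad\text{for all }k.$$

*In particular, this holds for every method satisfying (1.4)–(1.6).*

**Proof.** We may enlarge $c$ and assume $0<c<c_*\le1$. Choose $a$ by Lemma 2.3, and then $\varepsilon$ by Lemma 3.2.

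Take the open cone $\{v^0:\Phi(s^0)>0\}$. It is nonempty: since $g\ne0$, we can arrange $\mu=1$, $\sigma=\mathrm i$, $\zeta=0$, which gives $\Phi=1$.

Summing (3.6) and using (3.10), we get

$$\|s^k\|^2\ge\Phi(s^k)\ge\Phi(s^0)+\varepsilon\eta\sum_{l<k}\|s^l\|^2 .$$

By induction,

$$\|s^k\|^2\ge\Phi(s^0)(1+\varepsilon\eta)^k .\tag{3.11}$$

Next we check that $s$ vanishes on $\mathcal V^*$. At a solution, $y_j\in\mathcal Y_j$ gives $\zeta=0$, and $\sum_jy_j\in\mathcal X$ then gives $\sigma=0$. The multiplier is orthogonal to $\mathcal X$ and to every $\mathcal Y_j$. These subspaces span $\mathbb C^2$, so $\mu=0$.

Since $s$ is linear in $v$, it follows that $\|s\|\le C_1\operatorname{dist}(v,\mathcal V^*)$. The map $v\mapsto(d,r)$ is also linear, and its kernel lies in $\mathcal V^*$ by Lemma 2.1. Thus $s$ is a linear function of $(d,r)$, and $\|s\|\le C_2(\|d\|+\|r\|)$. Both assertions now follow from (3.11), with $\varrho=\sqrt{1+\varepsilon\eta}$. □

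## 4 Contraction property and convergence rates of linear changes

This section specializes the framework of He and Yuan [8] and their rate arguments [5, 6]. We include the short proofs for completeness.

For a symmetric positive definite $n\times n$ matrix $N$, take constant steps $\alpha,\gamma>0$ and

$$e^k=Ed^k,\qquad E=I-P^{-T}N.\tag{4.1}$$

With $\Delta^k=(d^k,r^k)$, the update (1.4) is $v^{k+1}=v^k-M\Delta^k$. Here and below,

$$M=\begin{pmatrix}\alpha P^{-T}N&0\\0&\gamma\beta\end{pmatrix},\qquad H=\begin{pmatrix}\frac\beta\alpha PN^{-1}P^T&0\\0&\frac1{\gamma\beta}\end{pmatrix},$$

$$G=\beta\left[I_{n+1}+\mathbf 1\mathbf 1^T-\begin{pmatrix}\alpha N&0\\0&\gamma\end{pmatrix}\right].$$

Note that $H\succ0$, $HM=\operatorname{diag}(\beta P,1)$ and $M^THM=\beta\operatorname{diag}(\alpha N,\gamma)$.

**Lemma 4.1** *Assume $G\succ0$. Then, for all $w\in\mathcal W$,*

$$\theta(\bar u^k)-\theta(u)+(\tilde w^k-w)^TF(w)\le\tfrac12\big(\|v-v^k\|_H^2-\|v-v^{k+1}\|_H^2-\|\Delta^k\|_G^2\big).\tag{4.2}$$

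*Moreover, the map $v^k\mapsto v^{k+1}$ is nonexpansive in the $H$-norm.*

**Proof.** We have $v^k-\tilde v^k=K\Delta^k$, where $K(d,r)=(d,\beta(r+\sum_jd_j))$. By (2.3), every $\Delta=(d,r)$ satisfies

$$2(K\Delta)^THM\Delta=\beta\Big(\|d\|^2+\|r\|^2+\big\|r+\textstyle\sum_jd_j\big\|^2\Big)=\|M\Delta\|_H^2+\|\Delta\|_G^2.\tag{4.3}$$

The right side of (2.4) is $(v-v^k+K\Delta^k)^THM\Delta^k$. By (4.3), it equals

$$\tfrac12\big(\|v-v^{k+1}\|_H^2-\|v-v^k\|_H^2+\|\Delta^k\|_G^2\big).$$

Together with (2.2), this proves (4.2).

Now perform a sweep from each of two points $v,v'$, and put $Z=\Delta-\Delta'$. Test (2.4) for each sweep at the point $\tilde w$ of the other, and add the two inequalities. By (2.2),

$$(v-v'-KZ)^THMZ\ge0.$$

With (4.3), this gives $\|v-v'-MZ\|_H^2\le\|v-v'\|_H^2-\|Z\|_G^2$. □

**Theorem 4.1** *Assume $G\succ0$, and choose $\vartheta>0$ with $G\succeq\vartheta M^THM$. Then $\{v^k\}$ converges to a point of $\mathcal V^*$. Let $\hat w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$. For all $w\in\mathcal W$ and $v^*\in\mathcal V^*$,*

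$$\theta(\hat u_t)-\theta(u)+(\hat w_t-w)^TF(w)\le\frac{\|v-v^0\|_H^2}{2(t+1)},\qquad\|v^t-v^{t+1}\|_H^2\le\frac{\|v^0-v^*\|_H^2}{\vartheta(t+1)}.\tag{4.4}$$

**Proof.** Summing (4.2) and using the convexity of $\theta$ gives the first bound. For $w=w^*$ the left side of (4.2) is nonnegative, so

$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\vartheta\|v^k-v^{k+1}\|_H^2.\tag{4.5}$$

By nonexpansiveness, $\|v^k-v^{k+1}\|_H$ is nonincreasing. Summing (4.5) therefore gives the second bound.

The sequence is bounded by (4.5). Any cluster point is a fixed point of the continuous iteration map. Since $M$ is nonsingular, $\Delta=0$ there, so the point lies in $\mathcal V^*$ by Lemma 2.1. Applying (4.5) with this point shows that the whole sequence converges to it. □

For $\gamma=1$ we have

$$\beta^{-1}\Delta^TG\Delta=d^T(I-\alpha N)d+\big\|r+\textstyle\sum_jd_j\big\|^2.$$

Hence

$$\gamma=1\ \text{ and }\ \alpha N\prec I\quad\Longrightarrow\quad G\succ0.\tag{4.6}$$

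## 5 Methods with the least change

It remains to find $N\succ0$ with $\|I-P^{-T}N\|\le c_*$. We use the following form of the Kalman–Yakubovich–Popov lemma.

**Lemma 5.1** ([11, Theorem 1]) *Let $A_0$, $B_0$ and $\Theta=\Theta^T$ be real matrices. Suppose that $(A_0,B_0)$ is controllable and that $A_0$ has no eigenvalue on the imaginary axis. Then*

$$\begin{pmatrix}(\mathrm i\omega I-A_0)^{-1}B_0\\I\end{pmatrix}^{\dagger}\Theta\begin{pmatrix}(\mathrm i\omega I-A_0)^{-1}B_0\\I\end{pmatrix}\preceq0\qquad\forall\omega\in\mathbb R\cup\{\infty\}$$

*if and only if there is a real symmetric $N$ with*

$$\Theta+\begin{pmatrix}A_0^TN+NA_0&NB_0\\B_0^TN&0\end{pmatrix}\preceq0.$$

**Lemma 5.2** *For each $n\ge2$ there is a real symmetric $N\succ0$ with $\|I-P^{-T}N\|\le c_n$.*

**Proof.** Take $A_0=-P^{-1}$, $B_0=P^{-1}$ and $\Theta=\operatorname{diag}((1-c_n^2)I,-I)$. All eigenvalues of $A_0$ equal $-1$, and the pair is controllable because $B_0$ is invertible. Also,

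$$(\mathrm i\omega I-A_0)^{-1}B_0=(I+\mathrm i\omega P)^{-1}.$$

By Lemma 2.2, for every $a\in\mathbb C^n$ and $\omega\in\mathbb R$,

$$\|(I+\mathrm i\omega P)a\|^2\ge\|a\|^2-2c_n|\omega|\|a\|\|Pa\|+\omega^2\|Pa\|^2\ge(1-c_n^2)\|a\|^2 .$$

This is the frequency condition of Lemma 5.1 for finite $\omega$. At $\omega=\infty$ the condition reads $-I\preceq0$.

Let $N$ be the resulting matrix and put $L=P^{-T}N$. Taking the Schur complement of the block $-I$ gives

$$(1-c_n^2)I-L-L^T+L^TL\preceq0,$$

that is, $\|I-L\|\le c_n$.

Since $c_n<1$, we have $z^TLz>0$ for real $z\ne0$. If $z$ is an eigenvector of $N$ with eigenvalue $\chi$, this says $\chi\,z^TP^{-T}z>0$. By (2.3), $z^TP^{-T}z>0$, and so $\chi>0$. □

The matrix $N$ depends only on $n$. It can be computed once from the displayed linear matrix inequality.

**Theorem 5.1** *In each case of Table 1 there is a change (4.1), supported on $J$ and of size at most $c_*$, such that the method with $\alpha=1/(2n)$ and $\gamma=1$ converges and satisfies (4.4) on every problem meeting the standing assumptions. Consequently, a method (1.4)–(1.6) that converges on all these problems exists, for some $\delta>0$, if and only if $c\ge c_*$.*

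*For $n=2$, the method (1.7) has size $c_2=1/\sqrt5$ and primal step $\alpha=1$. It also converges and satisfies (4.4).*

**Proof.** In case (c), take $N$ from Lemma 5.2. In cases (a) and (b), take respectively

$$N=I,\quad E=\begin{pmatrix}0&1\\0&0\end{pmatrix};\qquad\qquad N=\frac12\begin{pmatrix}3&1\\1&1\end{pmatrix},\quad E=\frac12\begin{pmatrix}0&0\\-1&1\end{pmatrix}.$$

The first is He's change (1.3). In all cases $N\succ0$, the change has the required support, and $\|E\|\le c_*\le1$. Since $N=P^T(I-E)$,

$$\|N\|\le2\|P\|\le2\sqrt{n(n+1)/2}<2n .$$

Thus (4.6) and Theorem 4.1 apply. The necessity of $c\ge c_*$ is Theorem 3.1.

The method (1.7) corresponds to $\alpha=1$ and

$$N=\frac15\begin{pmatrix}6&2\\2&4\end{pmatrix},\qquad E=\frac15\begin{pmatrix}1&2\\-2&1\end{pmatrix},\qquad\frac G\beta=\begin{pmatrix}4/5&3/5&1\\3/5&6/5&1\\1&1&2-\gamma\end{pmatrix}.$$

Here $N\succ0$ and $E^TE=I/5$. The leading principal minors of $G/\beta$ are $4/5$, $3/5$ and $(2-3\gamma)/5$. So $G\succ0$ for $0<\gamma<2/3$, and Theorem 4.1 applies. □

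If both step sizes must equal $1$, we obtain the gap $1-c^2$ up to a constant factor.

**Theorem 5.2** *For $n\ge2$, let $c_n^\circ$ be the infimum of those $c$ for which some method (1.4), (1.6), with $J=\{1,\dots,n\}$ and $\alpha_k=\gamma_k=1$, converges on every problem meeting the standing assumptions. Then*

$$\frac1{n+1}\le1-(c_n^\circ)^2\le\frac1{\Lambda_n},\qquad\text{where}\quad \frac n{\Lambda_n}\to2.30\ldots$$

**Proof.** Theorem 3.1 with $\delta=1$ gives $c_n^\circ\ge c_n$, which is the right inequality. The limit is computed in the Appendix.

For the left inequality, take $N=\operatorname{diag}(n,n-1,\dots,1)/(n+1)$. By (4.6) and Theorem 4.1, the method converges with $\alpha=\gamma=1$. Its change is

$$e_j=\frac{j\,d_j+(n-j)\,d_{j+1}}{n+1}\qquad(d_{n+1}=0).$$

The matrix $E$ is nonnegative, its row sums equal $n/(n+1)$, and its column sums are at most $1$. Hence $\|E\|^2\le\|E\|_1\|E\|_\infty\le n/(n+1)$. □

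## 6 Conclusions

Within the class (1.4)–(1.6), He's little change is the smallest one that acts on the second block alone. Changing both the second and the third block reduces the size to $1/\sqrt5$ and no further. For many blocks, the least size approaches that of Gaussian back substitution. In each case a fixed linear rule is optimal, so nonlinearity, memory, randomization and knowledge of the solution do not lower the threshold.

The lower bound does not cover methods that vary the penalty, take $\alpha_k>1$, turn the direction of the multiplier step, or measure the change against $r^k$ as well as $d^k$. The exact value of $c_n^\circ$ also remains open.

## Appendix. Evaluation of the constant $c_n$

Let $U_j$ be the Chebyshev polynomials of the second kind, so that $U_j(\cos\varphi)=\sin((j+1)\varphi)/\sin\varphi$. Since $U_{2n}(t)>0$ for $|t|\ge1$, we have $\Lambda_n=-\min_{t\in\mathbb R}U_{2n}(t)$. We use the standard identities

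$$U_n^2-2tU_nU_{n-1}+U_{n-1}^2=1,\qquad U_n^2-U_{n-1}^2=U_{2n}.\tag{A.1}$$

**Proof of Lemma 2.2.** Let $\hat c$ be the maximum in (2.5), which exists by homogeneity and compactness. It is positive because $P$ is not symmetric. It is less than $1$ by the Cauchy–Schwarz inequality, because $\operatorname{Re}((Pa)^\dagger a)>0$ by (2.3).

For $c\in(0,1)$ and $\chi>0$, define a Hermitian form in $g$, with $a=P^{-1}g$, by

$$\begin{aligned}
T_{c,\chi}(g)&=\|a\|^2+\chi\|g\|^2-\frac{2\sqrt\chi}{c}\operatorname{Im}(g^\dagger a)\\
&=\big(\|a\|-\sqrt\chi\|g\|\big)^2+2\sqrt\chi\Big(\|a\|\|g\|-\frac1c\operatorname{Im}(g^\dagger a)\Big).
\end{aligned}$$

The second expression shows two things.

1. If $T_{c,\chi}$ is singular, it vanishes at some $g\ne0$, and therefore $c\le\hat c$.
2. Every $T_{\hat c,\chi}$ is positive semidefinite. It vanishes at a maximizer of (2.5) with positive imaginary part when $\sqrt\chi=\|a\|/\|g\|$. For this $\chi$ it is singular.

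Since $a_j=g_j-g_{j-1}$, the matrix of $T_{c,\chi}$ is tridiagonal. Its diagonal is $(2+\chi,\dots,2+\chi,1+\chi)$, and its off-diagonal entries are $-1\pm\mathrm i\sqrt\chi/c$. Define $\rho>1$ and $t$ by

$$\chi=c^2(\rho^2-1),\qquad2+\chi=2\rho t.\tag{A.2}$$

The off-diagonal entries have modulus $\rho$, so the three-term recurrence for determinants gives

$$\det T_{c,\chi}=\rho^nU_n(t)-\rho^{n-1}U_{n-1}(t).$$

Thus $T_{c,\chi}$ is singular exactly when $U_{n-1}(t)=\rho U_n(t)$. Whenever this equation and $2+\chi=2\rho t$ hold, (A.1) becomes

$$U_n(t)^2(\rho^2-1-\chi)=1,\qquad U_n(t)^2(\rho^2-1)=-U_{2n}(t).\tag{A.3}$$

First apply this to the singular form in item 2. By (A.2) and (A.3), $-U_{2n}(t)(1-\hat c^2)=1$. Hence $\Lambda_n\ge1/(1-\hat c^2)>1$, which means $\hat c\le c_n<1$.

Conversely, let $t$ minimize $U_{2n}$. Then $U_n(t)\ne0$, since otherwise (A.1) would give $\Lambda_n=1$. Put $\rho=U_{n-1}(t)/U_n(t)$. The second identity in (A.1) gives $|\rho|>1$. Replacing $t$ by $-t$ changes the sign of $\rho$ and preserves $U_{2n}(t)$, so we may assume $\rho>1$.

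Put $\chi=2\rho t-2$. Dividing the two equations in (A.3) gives

$$\chi=(1-1/\Lambda_n)(\rho^2-1)=c_n^2(\rho^2-1)>0 .$$

So (A.2) holds with $c=c_n$, and $T_{c_n,\chi}$ is singular. By item 1, $c_n\le\hat c$. □

Minimizing $U_4=16t^4-12t^2+1$ gives $\Lambda_2=5/4$, and hence $c_2=1/\sqrt5$. Minimizing $U_6$ gives $\Lambda_3=(7+14\sqrt7)/27$.

For large $n$, by symmetry it suffices to consider $\varphi=z/(2n+1)\in(0,\pi/2]$. The Dirichlet kernel divided by $2n+1$ converges to $\sin z/z$ uniformly for bounded $z$, and its absolute value is at most $\pi/(2z)$. Therefore

$$\frac{\Lambda_n}{2n+1}\to-\min_{z>0}\frac{\sin z}z=0.2172\ldots$$

It follows that $n/\Lambda_n\to2.30\ldots$ and $n(1-c_n)\to1.15\ldots$.

## References

[1] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.* 155 (2016), 57–79.

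[2] N. G. Chetaev, *The Stability of Motion*, Pergamon Press, 1961.

[3] B. S. He, Lecture notes on a little changed ADMM for convex optimization with three separable operators, Lecture XVII of *Contraction Methods for Convex Optimization and Monotone Variational Inequalities*, Nanjing University.

[4] B. S. He, M. Tao and X. M. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, *SIAM J. Optim.* 22 (2012), 313–340.

[5] B. S. He and X. M. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.* 50 (2012), 700–709.

[6] B. S. He and X. M. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.* 130 (2015), 567–577.

[7] B. S. He and X. M. Yuan, A class of ADMM-based algorithms for three-block separable convex programming, *Comput. Optim. Appl.* 70 (2018), 791–826.

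[8] B. S. He and X. M. Yuan, On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization, arXiv:2204.11522, 2022.

[9] M. Hong and Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, *Math. Program.* 162 (2017), 165–199.

[10] Y. Malitsky and M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, *Math. Program.* 201 (2023), 231–262.

[11] A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems Control Lett.* 28 (1996), 7–10.

[12] E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.* 182 (2020), 233–273.

[13] K. Xu and X. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396, 2026.
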